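\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\ac}{\mathbf{a}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Res}{\mathcal{R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Nesterov's Accelerated Gradient Methods as\\ Time Reparametrizations of Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient flow converges as fast as one likes if time is sped up, and this fact has been proposed as an explanation of Nesterov's acceleration. For general convex objectives, however, the explanation has been justified only for continuous-time models with maximal lookahead, which do not describe Nesterov's methods. We prove that it applies to the methods themselves and determine its accuracy.
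First, we show that the generalized continuous-time models of Park, Cho and Yang follow a reparametrized gradient flow for every choice of lookahead. Our inequality is sharp for each friction $r/t$ with $r\ge3$.
Second, we prove its discrete-time counterpart. With momentum $\max\{0,1-r/k\}$, $r\ge4$, and any step size $s\le1/L$, the $k$th Nesterov iterate lies within $5R/(r-3)$ of the gradient descent iterate with index about $k^2/(2r+2)$, where $R$ is the initial distance to the minimizers. This holds for all $k$, all $L$-smooth convex objectives and all dimensions.
Third, we show that no momentum sequence in $[0,1]$ follows gradient descent with the same accuracy on a clock that is faster by more than a constant factor.
Fourth, we give a bound for objectives without minimizers, and we show that Nesterov's method, including the classical case $r=3$, converges in direction to the maximum-margin classifier in logistic regression.
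\end{abstract}

\section{Introduction}

Nesterov's accelerated gradient methods \citep{nesterov1983} attain in $k$ iterations the worst-case accuracy that gradient descent attains in order $k^2$ iterations. This compares two upper bounds on objective values. It does not say that the two algorithms pass through similar points, select similar minimizers, or escape in the same direction when there is no minimizer.

Continuous-time models suggest that more might be true. \citet{park2024} introduced a family of ordinary differential equation (ODE) models with a lookahead coefficient $\ac(t)\in[0,1]$. They observed that, when $\ac\equiv1$, one of the variables is exactly gradient flow on a faster clock. They also pointed out that the models of actual Nesterov methods seldom have $\ac\equiv1$, and they left open whether the interpretation carries over to discrete time. There are reasons for doubt. Gradient descent is nonexpansive, whereas Nesterov's method can amplify perturbations exponentially \citep{attia2021}. Moreover, Nesterov's ODE can have infinite length on a function whose gradient flow has finite length \citep{ryu2026}.

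\subsection{Contributions}

We show that Nesterov's methods do follow the trajectory of gradient descent on a quadratic clock, and we identify the quantity that governs the error. It is not the lookahead. It is the slack in the scaling condition $\dot\beta\le e^\alpha$ of the generalized models, which for friction $r/t$ is measured by
\[
\theta=\dot\beta e^{-\alpha}=\frac{2}{r-1}.
\]

The velocity of a momentum method is a weighted average of past gradients. It is therefore the slope of an affine minorant of the objective. The distance to gradient flow grows only through the gap between the objective and this minorant at the current point. We prove that the accumulated gap is at most $\theta^2$ times the accumulated suboptimality, up to an initial term. No Gr\"onwall argument is needed, so the constants do not depend on the horizon, the dimension or the smoothness constant.

Our results can be summarized as follows:
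\begin{itemize}
\item We bound the distance between the generalized ODE models and reparametrized gradient flow, for any lookahead and with a sharp constant (Section~\ref{sec:cont}).
\item We prove the same inequality, up to the length of one gradient step, for Nesterov's method and gradient descent. We also treat constant momentum (Sections~\ref{sec:van} and~\ref{sec:const}).
\item We show that the resulting trade-off between accuracy and clock speed is optimal among all momentum sequences in $[0,1]$ (Section~\ref{sec:why}).
\item We bound the distance in terms of the gradient descent trajectory alone, and we determine the implicit bias of Nesterov's method in logistic regression (Section~\ref{sec:bias}).
\end{itemize}

\subsection{Related work}

\citet{su2016} introduced the ODE with friction $r/t$, which was analyzed further by \citet{attouch2018}. \citet{wibisono2016} showed that Bregman Lagrangian flows are closed under changes of time. \citet{attouch2022} obtained accelerated dynamics by rescaling and averaging gradient flow. Their construction corresponds to the case $\ac\equiv1$ of \citet{park2024}. For least squares, accelerated methods have been compared with gradient methods and ridge regression by spectral calculations \citep{pagliana2019,sheng2022}.

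The closest results for nonquadratic objectives concern a fixed momentum parameter and a small step size. \citet{kovachki2021} proved convergence to a rescaled gradient flow on bounded time intervals, without convexity. \citet{yuan2016} proved a time-uniform equivalence with stochastic gradient descent under strong convexity, for momentum not too close to one. These results exclude the accelerated regime, in which the step size is fixed and the momentum tends to one. To our knowledge, no trajectory bound whose relative error vanishes as $r\to\infty$ was known in that regime for general convex objectives.

For logistic regression on separable data, \citet{soudry2018} proved that gradient descent converges in direction to the maximum-margin classifier. \citet{wang2022} extended this to constant momentum, and \citet{ji2021} designed a different momentum method that uses normalized gradients.

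We borrow three ideas. Bounding the distance to a convex gradient flow by an integrated residual is the technique of \citet{nochetto2000} for the implicit Euler scheme; see also \citet{rulla1996}. Averaged affine minorants come from estimate sequences \citep{nesterov2018,diakonikolas2019}. The description of a gradient step as a proximal step on another convex function is classical and underlies smooth convex interpolation \citep{taylor2017}. What is new is the estimate of the residual for momentum methods.

\section{Preliminaries}

\subsection{Convex optimization}

Let $f:\R^n\to\R$ be convex with an $L$-Lipschitz gradient. By \citet[Theorem 2.1.5]{nesterov2018},
\begin{equation}\label{eq:coco}
f(y)\ge f(y')+\langle\nabla f(y'),y-y'\rangle+\frac1{2L}\|\nabla f(y)-\nabla f(y')\|^2\quad\forall y,y'\in\R^n.
\end{equation}
All trajectories start at $x_0$. A statement involving $x^*$, $f^*$ or $R$ assumes that $f$ has a minimizer. In that case $x^*$ is any minimizer, $f^*=f(x^*)$ and $R=\|x_0-x^*\|$.

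\subsection{Gradient flow and gradient descent}

Gradient flow is the solution of $Q'(\tau)=-\nabla f(Q(\tau))$ with $Q(0)=x_0$. Gradient descent with step size $0<s\le1/L$ is given by $q_0=x_0$ and $q_{j+1}=q_j-s\nabla f(q_j)$. We write $q(\tau)$ for its piecewise linear interpolation, so that $q(j)=q_j$.

\subsection{Nesterov's method and its clock}

Nesterov's method with the same step size and momentum $b_k\in[0,1]$ is
\begin{equation}\label{eq:NAG}
x_{k+1}=y_k-s\nabla f(y_k),\qquad y_0=x_0,\qquad y_k=x_k+b_k(x_k-x_{k-1})\quad(k\ge1).
\end{equation}
We define its \emph{clock} $\tau_k$ by
\begin{equation}\label{eq:clock}
h_1=1,\qquad h_{k+1}=1+b_kh_k,\qquad \tau_k=h_1+\dots+h_k .
\end{equation}
If $f$ is linear, then $x_k=q(\tau_k)$ exactly. Thus $\tau_k$ counts the gradient steps that the first $k$ iterations replace.

\section{Generalized Continuous-Time Models and Gradient Flow}\label{sec:cont}

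\subsection{The models and their clock}

In Euclidean geometry, the model (G-ODE-C) of \citet{park2024} reads
\begin{equation}\label{eq:GODE}
Y=X+\ac(t)(Z-X),\qquad \dot X=e^{\alpha}(Z-X),\qquad \dot Z=-e^{\alpha+\beta}\nabla f(Y),
\end{equation}
where $X(0)=Z(0)=x_0$ and $\ac$ is measurable with values in $[0,1]$. To include friction $r/t$, we allow a singularity at $t=0$. We assume that $\alpha$ is continuous and $\beta$ is continuously differentiable on $(0,\infty)$, that $\dot\beta>0$, and that $e^{\alpha+\beta}$ is integrable near $0$. We write $e^{\beta(0)}\ge0$ for the limit of $e^\beta$ at $0$. Solutions are continuous on $[0,\infty)$ and locally absolutely continuous on $(0,\infty)$.

Let $\sigma(t)=\int_0^te^{\alpha+\beta}$. The observation of \citet{park2024} is that $Z(t)=Q(\sigma(t))$ when $\ac\equiv1$. Since $X$ trails $Z$, its clock lags behind $\sigma$. We set
\begin{equation}\label{eq:lag}
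m(t)=\int_0^t\exp\Big(-\int_{t'}^te^{\alpha}\Big)e^{\alpha(t')+\beta(t')}\,dt',\qquad \tau(t)=\sigma(t)-m(t).
\end{equation}

\subsection{Lyapunov analysis of the distance to gradient flow}

Our first main result holds for every lookahead.

\begin{theorem}\label{thm:cont}
Suppose that $\dot\beta e^{-\alpha}$ is non-increasing and bounded by $\theta\in(0,1]$. Then every solution of \eqref{eq:GODE} satisfies, for all $t\ge0$,
\begin{equation}\label{eq:cont}
(1-\theta^2)\|X(t)-Q(\tau(t))\|^2+\theta^2\|X(t)-x^*\|^2\le\theta^2R^2+2e^{\beta(0)}(f(x_0)-f^*).
\end{equation}
Without the monotonicity assumption, \eqref{eq:cont} holds with $\theta$ in place of $\theta^2$.
\end{theorem}

The proof is given in Appendix~\ref{app:cont}.

\subsection{The ODE model with friction $r/t$}

Let $r\ge3$, $e^\alpha=(r-1)/t$ and $e^\beta=t^2/(r-1)^2$. Then \eqref{eq:GODE} becomes
\begin{equation}\label{eq:AVD}
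\ddot X+\frac rt\dot X+\nabla f\Big(X+\frac{\ac(t)\,t}{r-1}\dot X\Big)=0,
\end{equation}
which is the model of \citet{su2016} when $\ac\equiv0$. Here
\[
e^{\beta(0)}=0,\qquad \theta=\frac2{r-1},\qquad \tau(t)=\frac{t^2}{2(r+1)},\qquad m(t)=\theta\tau(t).
\]

\begin{corollary}\label{cor:cont}
If $r>3$, then for all $t>0$,
\[
\|X(t)-Q(\tau(t))\|\le\frac{2R}{\sqrt{(r+1)(r-3)}},\qquad
|f(X(t))-f(Q(\tau(t)))|\le\frac{\theta}{1-\theta^2}\,\frac{R^2}{\tau(t)} .
\]
\end{corollary}

This is also proved in Appendix~\ref{app:cont}. Taking $x^*$ to be the limit $Q(\infty)$ of gradient flow in \eqref{eq:cont}, we further obtain, for every $r\ge3$,
\begin{equation}\label{eq:limit}
\limsup_{t\to\infty}\|X(t)-Q(\infty)\|\le\frac2{r-1}\|x_0-Q(\infty)\|.
\end{equation}
The next proposition shows that \eqref{eq:cont} and \eqref{eq:limit} are sharp, and that no other clock would improve them.

\begin{proposition}\label{prop:sharp}
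Let $r\ge3$, $\ac\equiv0$ and $0<\delta<\theta$. There are a smooth convex $f:\R\to\R$ and a point $x_0$ with $|x_0-Q(\infty)|=1+\delta$ such that
$\liminf_{t\to\infty}\inf_{\tau\ge0}|X(t)-Q(\tau)|\ge\theta-\delta$.
\end{proposition}

\begin{proof}
Let $f'(x)=\min\{1,\max\{0,x/\delta\}\}$ and $x_0=1+\delta$. Gradient flow stays positive and tends to $0$. We have $X(t)=x_0-\tau(t)$ up to $t_1=\sqrt{2(r+1)}$, where $X(t_1)=\delta$ and $\dot X(t_1)=-t_1/(r+1)$. Since $f'\ge0$, the function $t^r\dot X$ is non-increasing. Hence
\[
\limsup_{t\to\infty}X(t)\le\delta-\frac{t_1}{r+1}\int_{t_1}^\infty\Big(\frac{t_1}t\Big)^rdt=\delta-\theta.\qedhere
\]
\end{proof}

\section{Nesterov's Methods and Gradient Descent}\label{sec:disc}

We now turn to discrete time. The results hold for every $s\le1/L$, and no small-step limit is taken.

\subsection{Momentum tending to one}\label{sec:van}

For $b_k=k/(k+r)$, the recursion \eqref{eq:clock} gives
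\[
h_k=\frac{k+r}{r+1},\qquad \tau_k=\frac{k(k+2r+1)}{2(r+1)} .
\]

\begin{theorem}\label{thm:disc}
Let $r\ge3$, $\theta=2/(r-1)$ and $b_k=k/(k+r)$. Then, for all $k\ge1$,
\begin{equation}\label{eq:disc}
(1-\theta^2)\|x_k-q(\tau_k)\|^2+\theta^2\|x_k-x^*\|^2\le\big(\theta R+3s\|\nabla f(x_0)\|\big)^2 .
\end{equation}
\end{theorem}

The term $s\|\nabla f(x_0)\|$ is the length of the first step. It can be absorbed if we use the equally common momentum $1-r/k$, truncated at zero.

\begin{corollary}\label{cor:disc}
Let $r\ge4$ be an integer and $b_k=\max\{0,1-r/k\}$, so that $\tau_k=\frac r2+\frac{k(k+1)}{2(r+1)}$ for $k\ge r$. Then
\[
\sup_{k\ge1}\|x_k-q(\tau_k)\|\le\frac{5R}{\sqrt{(r+1)(r-3)}}\le\frac{5R}{r-3}.
\]
\end{corollary}

Both proofs are given in Appendix~\ref{app:disc}. The corollary has two immediate consequences. First, every limit point of Nesterov's method is within $5R/(r-3)$ of the minimizer selected by gradient descent. Second, since gradient descent is nonexpansive, runs from two starting points $x_0$ and $x_0'$ satisfy
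\[
\|x_k-x_k'\|\le\|x_0-x_0'\|+\frac{5(\|x_0-x^*\|+\|x_0'-x^*\|)}{r-3}\quad\forall k .
\]
Thus exponential amplification of the kind found by \citet{attia2021} must stop at relative amplitude $O(1/r)$.

\subsection{Constant momentum}\label{sec:const}

The following bound does not require a minimizer. It is proved in Appendix~\ref{app:const}.

\begin{theorem}\label{thm:const}
If $b_k$ is non-decreasing, then $\|x_k-q(\tau_k)\|\le(h_k^4+\frac12)^{1/2}s\|\nabla f(x_0)\|$. In particular, if $b_k\equiv b<1$, then
\[
\sup_{k\ge1}\|x_k-q(\tau_k)\|\le\frac54\,\frac{s\|\nabla f(x_0)\|}{(1-b)^2}.
\]
\end{theorem}

\subsection{Why is the clock quadratic?}\label{sec:why}

Let $s=1/L$, and normalize $s=L=1$. Consider $f:\R\to\R$ with $f'(x)=\min\{1,\max\{0,x\}\}$, and take $x_0=\tau_j$ and $x^*=0$. Gradient descent stays in $[0,\tau_j]$. Nesterov's method gives $x_i=\tau_j-\tau_i$ for $i\le j$ and then moves on the flat part of $f$, so that
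\begin{equation}\label{eq:coast}
x_k=-h_j\sum_{i=j}^{k-1}b_jb_{j+1}\cdots b_i\qquad(k>j).
\end{equation}
For $b_k=k/(k+r)$, the infinite sum equals $j/(r-1)$. Hence $\lim_k|x_k|/R\to\theta$ and $s\|\nabla f(x_0)\|/R\to0$ as $j\to\infty$, so the constant $\theta$ on the right of \eqref{eq:disc} is sharp. For $b_k\equiv b$, we have $\lim_k|x_k|\to b/(1-b)^2$, so the first bound of Theorem~\ref{thm:const} is asymptotically exact as $b\to1$. The same example limits the speed of time for every momentum sequence.

\begin{proposition}\label{prop:clock}
Let $s=1/L$ and $b_k\in[0,1]$. Suppose that $\inf_{\tau\ge0}|x_k-q(\tau)|\le\varepsilon R$ for all $k$, all $x_0$ and all $L$-smooth convex $f:\R\to\R$ with a minimizer. Then $\tau_k\le2k+4\varepsilon k^2$ for all $k$.
\end{proposition}

\begin{proof}
Fix $k$ with $h_k>1$. Put $\pi_i=b_i\cdots b_{k-1}\le1$, with $\pi_k=1$. By \eqref{eq:clock}, $\sum_{i=1}^j\pi_i=h_j\pi_j$ for $j\le k$. Let $j$ be the first index at which this sum reaches $(h_k-1)/2$. Then $j<k$ and $k-j\ge\sum_{i=j+1}^k\pi_i\ge(h_k-1)/2$. Each product in \eqref{eq:coast} is at least $\pi_j$, so
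\[
\varepsilon\tau_j\ge h_j\pi_j(k-j)\ge(h_k-1)^2/4 .
\]
Thus $h_k\le1+2\sqrt{\varepsilon\tau_k}$ for every $k$. Summing gives $\tau_k\le k+2k\sqrt{\varepsilon\tau_k}\le k+\tau_k/2+2\varepsilon k^2$.
\end{proof}

Corollary~\ref{cor:disc} attains $\varepsilon=5/(r-3)$ with $\tau_k\ge\max\{k,k^2/(2r+2)\}$, which matches this bound up to an absolute constant. The quadratic law has a simple cause: a momentum method that runs $h$ times faster than gradient descent needs the length of about $h^2$ gradient steps to stop.

\section{Objectives without Minimizers: Implicit Bias}\label{sec:bias}

Our last bound involves only the speed of gradient descent on the given problem. Define
\[
S_k=\frac{(r+2)^2}8s^2\|\nabla f(x_0)\|^2+\int_1^{\tau_k}\Big(\tau+\frac r2\Big)\|q'(\tau)\|^2d\tau .
\]

\begin{theorem}\label{thm:inst}
Let $r>3$, $\theta=2/(r-1)$, $K=2/(1-\theta^2)$ and $b_k=k/(k+r)$. For every $L$-smooth convex $f$, whether or not it is bounded below,
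\[
\|x_k-q(\tau_k)\|\le4\theta K(\ln K)\sqrt{S_k}\quad\forall k\ge1 .
\]
\end{theorem}

The proof is given in Appendix~\ref{app:inst}. Roughly speaking, $S_k$ adds the squares of the distances that gradient descent travels over dyadic time intervals. Whenever $S_k=o(\|q(\tau_k)\|^2)$, the relative distance between the two algorithms tends to zero for each fixed $r>3$.

This happens for the logistic loss $f(x)=\sum_i\ln(1+e^{-\langle a_i,x\rangle})$ on a finite separable data set. Let $\hat x$ be the point of least norm with $\langle a_i,\hat x\rangle\ge1$ for all $i$. \citet[Theorems 3 and 5]{soudry2018} proved that, for any $x_0$ and $s\le1/L$,
\begin{equation}\label{eq:soudry}
q_j=\hat x\ln j+O(\ln\ln j),\qquad f(q_j)=O(1/j).
\end{equation}

\begin{corollary}\label{cor:logistic}
For this loss, Nesterov's method with $b_k=k/(k+r)$ satisfies
\[
x_k=2\hat x\ln k+\begin{cases}O(\sqrt{\ln k})&\text{if }r>3,\\ O(\sqrt{\ln k\,\ln\ln k})&\text{if }r=3.\end{cases}
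\]
In particular, $x_k/\|x_k\|\to\hat x/\|\hat x\|$.
\end{corollary}

The case $r=3$ needs an additional argument. Both cases are proved in Appendix~\ref{app:logistic}.

\section{Concluding Remarks}

On smooth convex objectives, Nesterov's method with friction parameter $r$ traces gradient descent on the clock $k^2/(2r+2)$, with a relative error of order $1/r$ at all times. The interpretation of acceleration as a change in the speed of time is therefore valid beyond $\ac\equiv1$, and it is valid in discrete time. It also has an exact limit. At $r=3$, the two trajectories can end as far apart as the initial distance to the solution set. Our arguments are Euclidean and use exact gradients. We do not know to what extent they extend to Bregman geometries or to general composite problems.

\appendix

\section{Discrete-Time Estimates}\label{app:est}

In all discrete-time proofs we replace $f$ by $sf$. Thus $s=1$, and \eqref{eq:coco} holds with $L=1$. Put $\gamma=\|\nabla f(x_0)\|$, and define
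\[
\ell_y(u)=f(y)+\langle\nabla f(y),u-y\rangle+\tfrac12\|\nabla f(y)\|^2,\qquad \varphi=\sup_y\ell_y .
\]
The function $\varphi:\R^n\to\R\cup\{\infty\}$ is convex, and $\varphi\ge f$. If $x=y-\nabla f(y)$, then \eqref{eq:coco} states precisely that $\ell_{y'}(x)\le\ell_y(x)$ for all $y'$. Therefore
\begin{equation}\label{eq:touch}
\varphi(x)=\ell_y(x)=f(y)-\tfrac12\|\nabla f(y)\|^2 .
\end{equation}
In particular, $\varphi(x^*)=f^*$, and $\ell_{y_{k-1}}$ touches $\varphi$ at $x_k$. This is where the lookahead in \eqref{eq:NAG} is used.

Let $\varphi_k=\varphi(x_k)$ and $g_k=\nabla f(y_{k-1})$ for $k\ge1$. Define affine minorants of $\varphi$ by
\[
\lambda_1=\ell_{y_0},\qquad \lambda_k=\Big(1-\frac1{h_k}\Big)\lambda_{k-1}+\frac1{h_k}\ell_{y_{k-1}},
\]
and let $p_k$ be the slope of $\lambda_k$. Then $h_kp_k=(h_k-1)p_{k-1}+g_k$, and induction gives $x_k-x_{k-1}=-h_kp_k$. Put $P_k=\|p_k\|^2$ and $e_k=\varphi_k-\lambda_k(x_k)$, so that $P_1=\gamma^2$ and $e_1=0$. For $k\ge2$, let
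\[
E_k=\varphi_k-\lambda_{k-1}(x_k),\quad N_k=\varphi_{k-1}-\ell_{y_{k-1}}(x_{k-1}),\quad \delta_k=\varphi_{k-1}-\varphi_k,\quad \Delta_k=\tfrac12(P_{k-1}-P_k).
\]
Note that $E_k\ge0$, $N_k\ge0$ and $e_k=(1-1/h_k)E_k$.

\begin{lemma}\label{lem:step}
For $k\ge2$,
\begin{align}
E_k+N_k-e_{k-1}&\le h_k^2\Delta_k,\label{eq:gap}\\
h_kP_k-h_k(h_k-1)\Delta_k&\le\delta_k.\label{eq:energy}
\end{align}
\end{lemma}

\begin{proof}
The definitions give $\delta_k=N_k+h_k\langle g_k,p_k\rangle$ and $E_k=e_{k-1}-\delta_k+h_k\langle p_{k-1},p_k\rangle$. Substituting $g_k=h_kp_k-(h_k-1)p_{k-1}$ yields
\begin{align*}
E_k+N_k-e_{k-1}&=h_k^2\langle p_{k-1}-p_k,p_k\rangle,\\
\delta_k-N_k&=h_kP_k-h_k(h_k-1)\langle p_{k-1}-p_k,p_k\rangle .
\end{align*}
It remains to use $\langle p_{k-1}-p_k,p_k\rangle\le\Delta_k$.
\end{proof}

For $\tau\ge1$, let $U$ and $\Phi$ be the piecewise linear functions with $U(\tau_k)=x_k$ and $\Phi(\tau_k)=\varphi_k$. Then $\Phi\ge\varphi(U)$, and $U'=-p_i$ on $(\tau_{i-1},\tau_i)$. Define
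\[
\Res_k=\sum_{i=2}^k\int_{\tau_{i-1}}^{\tau_i}\big(\Phi-\lambda_i(U)\big)d\tau,\qquad
D(\tau)=\Phi(\tau)-\ell_{q_j}(U(\tau))\quad\text{for }\tau\in(j,j+1).
\]
Both $D$ and the integrands of the residual $\Res_k$ are nonnegative.

\begin{lemma}\label{lem:compare}
For $k\ge1$ and every $u$ with $\varphi(u)<\infty$,
\begin{align}
\Res_k&\le\sum_{i=2}^k\big((h_i-1)E_i+\tfrac12N_i\big),\label{eq:res}\\
\tfrac12\|x_k-u\|^2&\le\tfrac12\|x_1-u\|^2+\Res_k+\int_1^{\tau_k}(\varphi(u)-\Phi)\,d\tau,\label{eq:fejer}\\
\tfrac12\|x_k-q(\tau_k)\|^2+\int_1^{\tau_k}D\,d\tau&\le\Res_k+\tfrac14\gamma^2.\label{eq:compare}
\end{align}
\end{lemma}

\begin{proof}
The $i$th integrand of $\Res_k$ is affine in $\tau$, so its integral equals $\frac12(h_ie_i+(h_i-1)e_{i-1}+N_i)$. Since $h_i-1\le h_{i-1}$, $e_1=0$ and $h_ie_i=(h_i-1)E_i$, we obtain \eqref{eq:res}. Inequality \eqref{eq:fejer} follows by integrating
\[
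\frac d{d\tau}\tfrac12\|U-u\|^2=\lambda_i(u)-\lambda_i(U)\le(\varphi(u)-\Phi)+(\Phi-\lambda_i(U)).
\]

Gradient descent is the case $b_k\equiv0$, in which $h_i=1$ and $e_i=0$. Let $\bar\Phi$ denote its function $\Phi$. By \eqref{eq:res} and \eqref{eq:gap}, its total residual is at most $P_1/4=\gamma^2/4$. On $(\tau_{i-1},\tau_i)\cap(j,j+1)$ we have $\lambda_i(q)\le\varphi(q)\le\bar\Phi$, and hence
\begin{align*}
\frac d{d\tau}\tfrac12\|U-q\|^2&=\lambda_i(q)-\lambda_i(U)+\ell_{q_j}(U)-\ell_{q_j}(q)\\
&\le(\Phi-\lambda_i(U))+(\bar\Phi-\ell_{q_j}(q))-D .
\end{align*}
The two brackets are the residual integrands of the two methods. Integrating from $\tau=1$, where $U=q=x_1$, proves \eqref{eq:compare}.
\end{proof}

Now let $b_k=k/(k+r)$ with $r\ge3$. Put $c=1/(r+1)\le1/4$ and $t_0=1+r/2$. Then $h_{k+1}=h_k+c$ and $\frac12(\tau_{k-1}+\tau_k)+\frac r2=h_k^2/(2c)$. Define
\begin{equation}\label{eq:J}
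J_k=\sum_{i=2}^k\frac{h_i^2}{2c}\delta_i=-\int_1^{\tau_k}\Big(\tau+\frac r2\Big)\Phi'\,d\tau=t_0(\varphi_1-\varphi_k)+\int_1^{\tau_k}(\Phi-\varphi_k)\,d\tau .
\end{equation}
The next lemma is the main estimate.

\begin{lemma}\label{lem:main}
For all $k\ge1$, we have $\Res_k\le\theta^2\big(J_k+\frac12t_0^2\gamma^2\big)$.
\end{lemma}

\begin{proof}
Let $\chi=1/(1-2c)$, so that $\theta=2c\chi$. For $i\ge2$, set
\[
w_i=\chi h_i^2+\chi^2c^2,\qquad v_i=2c\chi^2h_i^2=\theta^2\frac{h_i^2}{2c},\qquad M_i=\chi^2h_i^2h_{i-1}^2 .
\]
Using $h_{i\pm1}=h_i\pm c$, we find that
\begin{equation}\label{eq:weights}
w_ih_i^2+v_ih_i(h_i-1)=M_i,\qquad M_{i+1}-M_i=2v_ih_i .
\end{equation}
Moreover, $w_i\ge1$ and
\[
w_i-\Big(1-\frac1{h_i}\Big)w_{i+1}=\frac{w_{i+1}}{h_i}-(w_{i+1}-w_i)\ge\chi(h_i+2c)-\chi(2ch_i+c^2)\ge h_i .
\]
Combining this with $e_i=(1-1/h_i)E_i$, \eqref{eq:res} and \eqref{eq:gap} gives
\[
\Res_k\le\sum_{i=2}^kw_i(E_i+N_i-e_{i-1})\le\sum_{i=2}^kw_ih_i^2\Delta_i .
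\]
Add the terms $v_i(\delta_i-h_iP_i+h_i(h_i-1)\Delta_i)$, which are nonnegative by \eqref{eq:energy}. By \eqref{eq:weights}, the result telescopes:
\[
\Res_k\le\sum_{i=2}^kv_i\delta_i+\frac12\sum_{i=2}^k(M_iP_{i-1}-M_{i+1}P_i)\le\theta^2J_k+\frac12M_2\gamma^2 .
\]
Finally, $M_2=\big(\frac{r+2}{r-1}\big)^2=\theta^2t_0^2$.
\end{proof}

\section{Proofs}

\subsection{Proofs of Theorem~\ref{thm:cont} and Corollary~\ref{cor:cont}}\label{app:cont}

We may assume that $f^*=0$. Put $\rho=\dot\beta e^{-\alpha}$ and $\omega=e^\beta-m$. By \eqref{eq:lag},
\[
\dot m=e^\alpha\omega,\qquad \dot\tau=e^\alpha m,\qquad \dot\omega=e^\alpha\big(\rho m-(1-\rho)\omega\big).
\]
Suppose that $\rho\ge\rho_0$ on $(0,t]$ for a constant $\rho_0\ge0$. On this interval, $\psi=\omega-\rho_0m$ satisfies $\dot\psi=-e^\alpha\psi+(\rho-\rho_0)e^{\alpha+\beta}$. Thus $\psi$ increases wherever it is negative. Since $\psi(0^+)=e^{\beta(0)}\ge0$, we get $\psi(t)\ge0$. The choice $\rho_0=0$ shows that $\omega\ge0$ and $\dot\omega\le\theta\dot\tau$. If $\rho$ is non-increasing, the choice $\rho_0=\rho(t)$ shows that $\omega\ge\rho m$, and hence
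\begin{equation}\label{eq:omega}
\dot\omega\le\rho^2\dot\tau\le\theta^2\dot\tau .
\end{equation}

Let $T_y(u)=f(y)+\langle\nabla f(y),u-y\rangle$, and define the affine function
\[
\lambda_t=\int_0^t\exp\Big(-\int_{t'}^te^\alpha\Big)e^{\alpha(t')+\beta(t')}\,T_{Y(t')}\,dt' .
\]
Then $\lambda_t\le mf$ and $\partial_t\lambda_t=e^{\alpha+\beta}T_Y-e^\alpha\lambda_t$. The slope of $\lambda_t$ is $X-Z$, because both solve $\dot\zeta=-e^\alpha\zeta+e^{\alpha+\beta}\nabla f(Y)$ with $\zeta(0^+)=0$. Let $G=mf(X)-\lambda_t(X)\ge0$. For every $u$,
\[
\langle\dot X,X-u\rangle=e^\alpha(\lambda_t(u)-\lambda_t(X))\le\dot\tau\,(f(u)-f(X))+e^\alpha G .
\]
Write $Q$ for $Q(\tau(t))$. Convexity gives $\langle\frac d{dt}Q,Q-X\rangle\le\dot\tau\,(f(X)-f(Q))$. Taking $u=Q$ and $u=x^*$, we obtain
\begin{equation}\label{eq:two}
\frac d{dt}\tfrac12\|X-Q\|^2\le e^\alpha G,\qquad \frac d{dt}\tfrac12\|X-x^*\|^2\le e^\alpha G-\dot\tau f(X).
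\end{equation}

Next, consider
\[
H=e^\beta f(X)-\lambda_t(X)+\tfrac12\|Z-X\|^2=G+\omega f(X)+\tfrac12\|Z-X\|^2\ge0 .
\]
When we differentiate the first expression, the two terms containing $\langle Z-X,\dot X\rangle$ cancel, and
\[
\dot H=\dot\beta e^\beta f(X)+e^\alpha\lambda_t(X)+e^{\alpha+\beta}\big(\langle\nabla f(X),Z-X\rangle-T_Y(Z)\big).
\]
Since $Y$ lies on the segment from $X$ to $Z$, monotonicity of $\nabla f$ gives $\langle\nabla f(Y)-\nabla f(X),Z-Y\rangle\ge0$. Together with $f(Y)\ge T_X(Y)$, this yields $T_Y(Z)\ge T_X(Z)$, as in the Lyapunov analysis of \citet{park2024}. Therefore
\begin{equation}\label{eq:H}
\dot H\le(\dot\beta e^\beta-e^{\alpha+\beta})f(X)+e^\alpha\lambda_t(X)=\dot\omega f(X)-e^\alpha G .
\end{equation}
By \eqref{eq:omega}, \eqref{eq:two} and \eqref{eq:H}, the energy
\[
\mathcal E=\frac{1-\theta^2}2\|X-Q\|^2+\frac{\theta^2}2\|X-x^*\|^2+H
\]
satisfies $\dot{\mathcal E}\le(\dot\omega-\theta^2\dot\tau)f(X)\le0$ almost everywhere. Since $\mathcal E(0^+)=\frac12\theta^2R^2+e^{\beta(0)}f(x_0)$, we obtain \eqref{eq:cont}. If $\rho$ is not monotone, the same argument applies with $\dot\omega\le\theta\dot\tau$ in place of \eqref{eq:omega}.

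The first bound of Corollary~\ref{cor:cont} is $\|X-Q\|\le\theta R/\sqrt{1-\theta^2}$, which follows from \eqref{eq:cont}. For the second, recall that $m=\theta\tau$. Then
\[
\theta\tau\,(f(X)-f(Q))\le G+\langle X-Z,X-Q\rangle\le H+\tfrac12\|X-Q\|^2\le\frac{\mathcal E}{1-\theta^2}\le\frac{\theta^2R^2}{2(1-\theta^2)} .
\]
In the other direction, $f(Q)-f(X)\le\|\nabla f(Q)\|\,\|X-Q\|$, and $\|\nabla f(Q(\tau))\|\le R/\tau$ by \citet[Th\'eor\`eme 3.2]{brezis1973}. \qed

\subsection{Proofs of Theorem~\ref{thm:disc} and Corollary~\ref{cor:disc}}\label{app:disc}

Assume that $f^*=0$. Then $\varphi_k\ge0$, $\varphi_1\le f(x_0)\le\gamma R$ and $\|x_1-x^*\|\le R$. By \eqref{eq:J},
\[
J_k\le t_0\gamma R+\int_1^{\tau_k}\Phi\,d\tau .
\]
Add $1-\theta^2$ times \eqref{eq:compare} to $\theta^2$ times \eqref{eq:fejer} with $u=x^*$, and apply Lemma~\ref{lem:main}. The integrals of $\Phi$ cancel, and we obtain
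\[
(1-\theta^2)\|x_k-q(\tau_k)\|^2+\theta^2\|x_k-x^*\|^2\le\theta^2(R+t_0\gamma)^2+\tfrac12\gamma^2 .
\]
Since $\theta t_0=(r+2)/(r-1)\le5/2$, the right side is at most $(\theta R+3\gamma)^2$. This proves the theorem.

In the corollary, $b_k=0$ for $k\le r$, so $x_i=q_i$ and $h_i=1$ for $i\le r+1$. For these indices, Lemma~\ref{lem:step} shows that $P_i$ is non-increasing and that $\delta_i\ge P_i$. Since $\lambda_i(x^*)\le0$ and $\lambda_i(q_i)=\varphi_i$, we get
\[
\langle p_i,q_i-x^*\rangle\ge\varphi_i\ge(r+1-i)P_{r+1}.
\]
Summing $\|q_{i-1}-x^*\|^2-\|q_i-x^*\|^2=2\langle p_i,q_i-x^*\rangle+P_i$ over $1\le i\le r+1$ gives $(r+1)^2P_{r+1}\le R^2$. Thus $\|\nabla f(q_r)\|\le R/(r+1)$. The same identity gives $\|q_r-x^*\|\le R$.

Since $b_{r+i}=i/(i+r)$, the sequence $(x_{r+i})_{i\ge0}$ is the method of Theorem~\ref{thm:disc} started at $q_r$. Hence
\[
\|x_k-q(\tau_k)\|\le\frac{\theta+3/(r+1)}{\sqrt{1-\theta^2}}R\le\frac{5R}{\sqrt{(r+1)(r-3)}} .
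\]
\qed

\subsection{Proof of Theorem~\ref{thm:const}}\label{app:const}

If $b_k$ is non-decreasing, then so is $h_k$, by induction. Divide \eqref{eq:gap} at index $i$ by $h_i^2$ and sum. Since $E_i/h_i^2-e_i/h_{i+1}^2\ge E_i/h_i^3$, we obtain
\[
\sum_{i=2}^k\Big(\frac{E_i}{h_i^3}+\frac{N_i}{h_i^2}\Big)\le\frac{\gamma^2}2 .
\]
By \eqref{eq:res}, $\Res_k\le h_k^4\gamma^2/2$, and \eqref{eq:compare} gives the first claim. The second follows from $1\le h_k\le1/(1-b)$ and $\sqrt{3/2}\le5/4$. \qed

\subsection{Proof of Theorem~\ref{thm:inst}}\label{app:inst}

Fix $k\ge2$, the case $k=1$ being trivial. Write $J=J_k$, $S=S_k$ and $I=J+\frac32S$. We have $S\ge\frac12t_0^2\gamma^2$ and $\theta t_0\ge1$. Lemma~\ref{lem:main} and \eqref{eq:compare} therefore give
\begin{equation}\label{eq:I}
\tfrac12\|x_k-q(\tau_k)\|^2+\int_1^{\tau_k}D\,d\tau\le\theta^2I .
\end{equation}
It remains to bound $I$ by a multiple of $S$.

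We first bound the weighted speed of Nesterov's method,
\[
S_U=\int_1^{\tau_k}\Big(\tau+\frac r2\Big)\|U'\|^2d\tau=\frac1{2c}\sum_{i=2}^kh_i^3P_i .
\]
Let $B_i=h_i^3(h_i-1)$. Since $c\le1/4$, we have $B_2\le2c$ and $4x^3-3x^2\le4(x-c)^3$ for $x\ge1$. Hence
\[
B_{i+1}-B_i=\int_{h_i}^{h_i+c}(4x^3-3x^2)\,dx\le4ch_i^3\le h_i^3 .
\]
Multiplying \eqref{eq:energy} by $h_i^2$ and summing by parts, we get
\[
\sum_{i=2}^kh_i^3P_i\le2cJ+\sum_{i=2}^kB_i\Delta_i\le2cJ+c\gamma^2+\frac12\sum_{i=2}^kh_i^3P_i .
\]
Thus $S_U\le2J+\gamma^2\le2I$.

Now regard $U$, $\Phi$ and $D$ as functions of $t=\tau+r/2\in[t_0,T]$, where $T=\tau_k+r/2$. Extend $U$ and $\Phi$ continuously by constants to $[0,\infty)$, and set $D=0$ on $[0,t_0)$. Let $\nu(t)=\gamma$ on $[0,t_0)$ and $\nu(t)=\|q'(t-r/2)\|$ on $(t_0,T)$. Then
\[
S=\int_0^Tt\,\nu^2\,dt,\qquad S_U=\int_0^\infty t\,\|U'\|^2dt,\qquad J=\int_0^\infty(\Phi-\varphi_k)\,dt .
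\]
For almost every $t\in(0,T)$, there is an affine function $\ell\le\varphi$ whose slope has norm $\nu(t)$ and which satisfies $\Phi(t)=D(t)+\ell(U(t))$. It is $\ell_{y_0}$ for $t<t_0$, and the appropriate $\ell_{q_j}$ otherwise. Since $\Phi(Kt)\ge\ell(U(Kt))$,
\[
\Phi(t)-\Phi(Kt)\le D(t)+\nu(t)\int_1^Kt\,\|U'(\xi t)\|\,d\xi .
\]
Integrate over $(0,T)$. The left side gives $(1-1/K)J$. On the right side we use the Cauchy--Schwarz inequality and $\int_0^\infty t\|U'(\xi t)\|^2dt=S_U/\xi^2$. Together with \eqref{eq:I}, this yields
\[
\Big(1-\frac1K\Big)J\le\theta^2I+\ln K\,\sqrt{2SI}.
\]
The choice of $K$ makes $1-1/K-\theta^2=1/K$. Therefore
\[
\frac IK\le\frac32S+\ln K\,\sqrt{2SI}\le\frac32S+K(\ln K)^2S+\frac I{2K}.
\]
Since $K\ge2$, it follows that $2I\le(6K+4K^2\ln^2K)S\le16K^2(\ln K)^2S$. Substituting this into \eqref{eq:I} completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:logistic}}\label{app:logistic}

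By \eqref{eq:soudry}, $q(\tau_k)=2\hat x\ln k+O(\ln\ln k)$. The logistic loss satisfies $\|\nabla f\|\le(\max_i\|a_i\|)f$, so $\|q'(\tau)\|=O(1/\tau)$ and $S_k=O(\ln k)$. Theorem~\ref{thm:inst} settles the case $r>3$.

Let $r=3$, so that $\theta=1$. Since $\varphi\ge f>0$, Lemma~\ref{lem:main} gives
\begin{equation}\label{eq:crit}
\Res_k\le\int_1^{\tau_k}(\Phi-\varphi_k)\,d\tau+O(1).
\end{equation}
Insert this into \eqref{eq:fejer} with $u=q_{\lceil\tau_k\rceil}$. By \eqref{eq:touch} and \eqref{eq:soudry}, $\varphi(u)=O(1/\tau_k)$ and $\|u\|=O(\ln\tau_k)$. We obtain $\varphi_k=O(\ln^2\tau_k/\tau_k)$. Since $\tau_{k+1}/\tau_k$ is bounded, $f(U(\tau))\le\Phi(\tau)=O(\ln^2\tau/\tau)$. It follows that
\begin{equation}\label{eq:margin}
\langle a_i,U(\tau)\rangle\ge\ln\tau-O(\ln\ln\tau)\quad\forall i .
\end{equation}

Next, \eqref{eq:compare} and \eqref{eq:crit} give
\[
\tfrac12\|x_k-q(\tau_k)\|^2\le\int_1^{\tau_k}(\Phi-D)\,d\tau+O(1).
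\]
For large $\tau\in(j,j+1)$, put $\mu_i=\langle a_i,q_j\rangle$. Recalling that $f$ has been multiplied by $s$, we have
\[
\Phi-D=\ell_{q_j}(U)=O(1/\tau)+s\sum_i\frac{\mu_i-\langle a_i,U\rangle}{1+e^{\mu_i}} .
\]
By \eqref{eq:margin}, the $i$th summand is at most $e^{-\mu_i}\big(\max\{0,\mu_i-\ln\tau\}+O(\ln\ln\tau)\big)$. Here $e^{-\mu_i}=O(1/\tau)$ by \eqref{eq:soudry}, and $e^{-\mu}\max\{0,\mu-\ln\tau\}\le1/\tau$ for every real $\mu$. Thus $\Phi-D\le O(\ln\ln\tau/\tau)$. Integrating gives $\|x_k-q(\tau_k)\|^2=O(\ln k\,\ln\ln k)$. \qed

\end{document}
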